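# Transporting Treatment Effects without the Mixture Assumption: When Finitely Many Trials Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport of a treatment effect from $N$ randomized trials to a target population in which only controls are observed. The synthetic treatment group of Zhang, Liu and Zhang identifies this effect when the target's control distribution is a linear mixture of those of the trials. We ask whether a structural model can replace the mixture assumption. Suppose that the treated outcome is an increasing function of the control outcome plus independent noise. This model has two unknown functions, and each trial supplies an entire distribution. Nevertheless, for every $N$ and all analytic control densities on a compact interval, we prove that the mixture assumption is still necessary for identification. The proof is by convex integration. It also disproves a conjecture of Konstantopoulos and Yuan on the identification of auctions from order statistics. We then give a condition that restores identification. If the transition function has at most $k$ monotone pieces and is regular at its minimum, then $k+1$ suitably different trials identify the joint distribution of the potential outcomes, and $k$ trials never do.

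## 1 Introduction

A trial is most useful when its findings carry over to a population in which no trial was run. The usual justification is mean exchangeability, which is often doubtful. For binary outcomes, Huitfeldt et al. [1] and Cinelli and Pearl [2] assume instead that the transition from the control outcome to the treated outcome is the same in every population. Two trials with different control risks then identify the transition.

Zhang, Liu and Zhang [3] extend this idea to continuous outcomes. They assume that the counterfactual expectation transition mechanism (CETM), $m(y)=\mathbb E[Y(1)\mid Y(0)=y]$, is invariant. They remark that the argument of [2] would now need infinitely many trials. They therefore leave $m$ unidentified and assume that the target is a mixture of the sources.

This leaves a basic question. Is the mixture assumption needed only because so little is assumed about the transition? The natural test case is
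$$Y(1)=m(Y(0))+\epsilon,$$
with $m$ increasing and $\epsilon$ independent noise. A count of unknown functions suggests that two trials should identify this model and that three should overidentify it. We show that the count is misleading for every number of trials.

Our contributions are the following.

- We prove that the mixture assumption is necessary and sufficient for identifying the target mean, even in the monotone additive model (Theorem 2). The counterexamples have bounded outcomes and any prescribed finite smoothness in the interior. Their CETMs can be placed arbitrarily close to any continuous increasing function.
- We disprove the conjecture of Konstantopoulos and Yuan [4] for distribution functions, for every number of bidders. Even the marginal distributions of all the order statistics fail to identify their model (Corollary 3).
- We find the exact number of trials that identifies a possibly nonmonotone CETM with a regular minimum (Theorem 4). No smoothness is needed away from the minimum.

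Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the non-identification results and Section 5 the identification result. The proofs are in the appendices.

## 2 Related Work

Wu and Mao [5] identify an invariant transition between outcomes with $K$ categories under a rank condition that requires at least $K$ trials. When only the conditional mean is invariant, the trial label acts as an instrument and the problem is linear. The mixture assumption is then the known range condition for identifying a linear functional [6, 7]. Its necessity follows by perturbing $m$ so that $N$ means stay fixed. That argument does not apply here, because we must keep $N$ whole distributions fixed.

The additive model contains two classical restrictions on the joint distribution of potential outcomes: rank invariance, and independence of the treatment effect from $Y(0)$ [8]. With one trial it is the unlinked monotone regression model [9, 10], which is not identified without information about the noise. Eliminating an unknown convolution factor by comparing two channels is the cross-relation method of blind deconvolution [11].

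The closest mathematical work concerns auctions with unobserved heterogeneity [12]. Konstantopoulos and Yuan [4] show that the ratio of the Laplace transforms of the two highest order statistics determines a right-analytic parent distribution. They conjecture the same for all distribution functions. Hu et al. [13] revisit the question for functions that need not be monotone. To our knowledge, the conjecture for distribution functions has remained open. Positive results such as [14] use the joint distribution of two order statistics and are not affected by our counterexample.

Our construction follows the convex integration method of Nash [15]; see also [16, 17]. From that literature we take the idea of cancelling an error by the average effect of a fast oscillation, while keeping a reserve for later oscillations. We know of no earlier use of it for causal identification. Theorem 4 uses Chebyshev systems [18] and a comparison argument of the kind known for nonlinear Volterra equations [19]. For $k=1$ it is close in spirit to the uniqueness theorem of [4]. Its purpose here is to cover nonmonotone and nonsmooth mechanisms and to give the exact number of trials.

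## 3 Preliminaries

### 3.1 Problem Setup

Let $D=0$ denote the target and $D=1,\dots,N$ the trials. We work within one stratum of the baseline covariates and omit them. Given $D=i$, the control outcome $Y(0)\in[0,1]$ has law $P_i$ with density $p_i$, and the treated outcome $Y(1)$ has law $Q_i$. Under randomization and the stable unit treatment value assumption, the data determine $P_0,\dots,P_N$ and $Q_1,\dots,Q_N$. The parameter of interest is
$$\theta_0=\mathbb E[Y(1)\mid D=0].$$

Fix the control laws. A quantity is *identified in a class of mechanisms* if it takes the same value under any two members of the class that produce the same $Q_1,\dots,Q_N$.

### 3.2 Assumptions of Previous Works

The synthetic treatment group of [3] rests on two assumptions.

**Assumption 1 (Invariance of the CETM).** There is a bounded function $m$ with $\mathbb E[Y(1)\mid Y(0)=y,D=i]=m(y)$ for $i=0,\dots,N$.

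**Assumption 2 (Mixture Distribution).** There are real weights $w_i$ with $P_0=\sum_{i=1}^N w_iP_i$.

Integrating $m$ against the mixture gives their identification formula,
$$\theta_0=\sum_{i=1}^Nw_i\,\mathbb E[Y(1)\mid D=i].$$

### 3.3 Connection with Blind Deconvolution

We strengthen Assumption 1 as follows.

**Assumption 3 (Additive Mechanism).** $Y(1)=m(Y(0))+\epsilon$, where $m$ is bounded and $\epsilon$ is independent of $(Y(0),D)$, with mean zero and unknown law $\nu$.

Let $\mu_i$ be the law of $m(Y(0))$ under $P_i$, so that $Q_i=\mu_i*\nu$. A tilde marks the objects that belong to a second mechanism.

**Proposition 1.** *Let $m$ and $\tilde m$ be bounded. There are mean-zero laws $\nu,\tilde\nu$ with $\mu_i*\nu=\tilde\mu_i*\tilde\nu$ for $i=1,\dots,N$ if and only if $\int m\,dP_1=\int\tilde m\,dP_1$ and*
$$\mu_i*\tilde\mu_1=\tilde\mu_i*\mu_1,\qquad i=1,\dots,N.\tag{1}$$
*Moreover, $\mu_1$ and $Q_1$ determine $\nu$.*

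## 4 Non-identification without the Mixture Assumption

### 4.1 The Main Result

We call a mechanism *monotone additive* if it satisfies Assumption 3 with $m$ continuous and strictly increasing.

**Theorem 2.** *Let $N\ge1$ and let $p_0,\dots,p_N$ be real-analytic densities on $[0,1]$. The following are equivalent.*

1. *Assumption 2 holds.*
2. *$\theta_0$ is identified under Assumption 1.*
3. *$\theta_0$ is identified in the class of monotone additive mechanisms.*

*More precisely, suppose that Assumption 2 fails. Fix an integer $r\ge1$, a number $\eta>0$ and an increasing homeomorphism $m_0$ of $[0,1]$. Then there are monotone additive mechanisms $(m,\nu)$ and $(\tilde m,\tilde\nu)$ with*
$$Q_i=\tilde Q_i\quad(i=1,\dots,N),\qquad\theta_0\ne\tilde\theta_0 .$$
*Both $m$ and $\tilde m$ are $C^r$ diffeomorphisms of $(0,1)$ within uniform distance $\eta$ of $m_0$. Both noise laws have compact support and $C^r$ distribution functions.*

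Thus monotonicity, additivity and independence together do not enlarge the set of targets for which identification is guaranteed. The synthetic treatment group already reaches all of them.

**Example 1.** Suppose that the control outcomes in $N+1$ hospitals are normal with a common variance and distinct means, truncated to $[0,1]$. These densities are analytic and linearly independent. However large $N$ is, trials in $N$ hospitals do not identify the treated mean of the remaining hospital in the monotone additive model.

### 4.2 Idea of the Construction

Let $F_i$ be the distribution function of $P_i$ and put $G=m^{-1}$. Then $\mu_i$ has distribution function $F_i\circ G$. We obtain (1) from factorizations
$$F_i\circ G=\sigma*W_i,\qquad F_i\circ\tilde G=\tilde\sigma*W_i,$$
where the signed filters $\sigma,\tilde\sigma$ do not depend on $i$.

A fast oscillation of amplitude $\alpha$ in $G$ changes the local average of $F_i\circ G$ through the terms $\alpha^lF_i^{(l)}$. By adjusting the shape of one oscillation, we can correct the slowly varying errors in all the equations at once. This is why the count of unknown functions fails.

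The oscillating remainder is added to $W_i$. We alter the filters so that $\sigma$ passes it and $\tilde\sigma$ blocks it. The error that remains is much smaller, and still faster oscillations remove it.

### 4.3 A Conjecture on Order Statistics

In the model of [4], the bids are $X^*+\varepsilon_1,\dots,X^*+\varepsilon_N$. The $\varepsilon_j$ are independent of one another and of $X^*$, and have distribution function $G$. The ratio
$$K(G,s)=\frac{\mathbb E\,e^{-s\varepsilon_{(N)}}}{\mathbb E\,e^{-s\varepsilon_{(N-1)}}}$$
is observable. With the lower end of the support fixed at zero, Section 4 of [4] conjectures that $K(G,\cdot)$ determines $G$.

**Corollary 3.** *For every $N\ge2$ and $r\ge1$, there are distinct $C^r$ distribution functions $G,\tilde G$, both with support $[0,1]$, such that $K(G,\cdot)=K(\tilde G,\cdot)$. For suitable bounded positive $X^*$ and $\tilde X^*$, each of the $N$ order statistics of the bids has the same distribution in the two models.*

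## 5 Identification under a Regular Minimum

The oscillations in Theorem 2 accumulate at the ends of the outcome range. We now show that regularity at one extremum restores identification, with or without monotonicity.

Let $\mathcal M_k$ be the class of bounded Borel functions $m$ on $[0,1]$ with two properties. First, every sublevel set $\{m\le t\}$ has at most $k$ boundary points in $(0,1)$. This holds for a continuous function with at most $k$ monotone pieces. Second, $m$ has a *regular minimum* of one of two kinds.

- **Flat.** The minimum is attained on a set of positive length.
- **Isolated.** The minimum is attained at a point $y_0$, and $m$ is bounded away from it outside every neighborhood of $y_0$. Near $y_0$ the function is $C^\infty$. It has $m'(y_0)\neq0$ if $y_0\in\{0,1\}$, and $m''(y_0)>0$ otherwise.

**Assumption 4 (Chebyshev Trials).** The densities $p_1,\dots,p_N$ are $C^\infty$ on $[0,1]$. For each $j\le N$, every nontrivial linear combination of $p_1,\dots,p_j$ has at most $j-1$ zeros in $[0,1]$, counted with multiplicity.

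This condition concerns only observable distributions. It holds for distinct exponential tilts of a smooth positive density, as in Example 1.

**Theorem 4.** *Let $k\ge1$, and consider the additive mechanisms with $m\in\mathcal M_k$.*

1. *If $N\ge k+1$ and Assumption 4 holds, then $\nu$ is identified and $m$ is identified almost everywhere. Hence the joint law of $(Y(0),Y(1))$ is identified in every population, whether or not Assumption 2 holds.*
2. *If $N\le k$, then $m$ is not identified, whatever the control densities are.*

For instance, three of the trials in Example 1 identify a U-shaped CETM within $\mathcal M_2$. Table 1 compares the results.

**Table 1.** Number of trials needed to transport to an arbitrary target.

| Outcome | Model for the transition | Trials |
|---|---|---|
| Binary | Invariant transition [2] | $2$ |
| $K$ categories | Invariant transition [5] | $K$ |
| Continuous | Monotone additive (Theorem 2) | No finite number |
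| Continuous | Additive with $m\in\mathcal M_k$ (Theorem 4) | $k+1$ |

## 6 Conclusion

For continuous outcomes, the mixture assumption of [3] remains necessary even when the transition is monotone with independent additive noise. A regular minimum changes the answer, and the number of trials is then governed by the number of monotone pieces.

Both results concern point identification. The gap $|\theta_0-\tilde\theta_0|$ in our construction is small, and the noise laws are specially chosen. We have not determined how wide the identified set can be.

## Appendix A. Proof of the Result in Section 3

*Proof of Proposition 1.* Suppose that $\mu_i*\nu=\tilde\mu_i*\tilde\nu$ for all $i$. Taking means gives $\int m\,dP_1=\int\tilde m\,dP_1$. The signed measure $\mu_i*\tilde\mu_1-\tilde\mu_i*\mu_1$ vanishes after convolution with $\nu$, so its Fourier transform vanishes near zero. The measure has compact support, so the transform is entire and (1) follows.

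Conversely, let $\nu$ and $\tilde\nu$ be $\tilde\mu_1$ and $\mu_1$ respectively, each shifted by their common mean. Finally, the Fourier transform of $\mu_1$ has isolated zeros, so $\mu_1$ and $\mu_1*\nu$ determine $\nu$. ∎

## Appendix B. Proofs of the Results in Section 4

The implication 1⇒2 of Theorem 2 is the formula of Section 3.2, and 2⇒3 is immediate. It remains to construct the two mechanisms when Assumption 2 fails.

### B.1 Notation and Parameters

The equalities $Q_i=\tilde Q_i$ are linear in $P_i$. After discarding redundant trials, we may therefore assume that $p_0,\dots,p_N$ are linearly independent. Extend $F=(F_0,\dots,F_N)$ from $[0,1]$ to a smooth map on $\mathbb R$ with bounded derivatives.

A nonzero vector orthogonal to all $F^{(l)}(x)$, $l\ge1$, at one point $x\in[0,1]$ would give a linear relation among the analytic densities. By compactness there is thus an $n$ such that
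$$F'(x),\dots,F^{(n)}(x)\ \text{ span }\mathbb R^{N+1}\quad\text{for every }x\in[0,1].\tag{2}$$

Put $B=20n$ and $J=2rB^3$. Fix a distribution function $G_0$ with support $[0,1]$ that is smooth with positive derivative on $(0,1)$. We require it to equal $t^{4J}$ near $0$ and $1-(1-t)^{4J}$ near $1$. It can be chosen as close to $m_0^{-1}$ as we wish.

For a small $\tau_1>0$, define
$$\tau_{q+1}=\tau_q^B,\qquad\alpha_q=\tau_q^{8J},\qquad\lambda_q=1/\tau_{q+3},\qquad L=4\tau_2 .$$
Constants $C$ never depend on $q$ or $\tau_1$, and $\tau_1$ is taken small in terms of them. An unmarked norm is the supremum norm.

For odd $q$, choose smooth cutoffs $\zeta_q,\chi_q$ with values in $[0,1]$ such that
$$\zeta_q=1\text{ on }[\tau_q,\tfrac23],\qquad\chi_q=1\text{ on }\operatorname{supp}\zeta_q,\qquad\operatorname{supp}\chi_q\subset[\tau_q/4,\tfrac34].$$
For even $q$, impose the mirror images of these conditions under $t\mapsto1-t$. In both cases the $j$th derivatives are at most $C\tau_q^{-j}$ for $j\le3J$.

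Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,2\pi]$. For $q\ge0$, put
$$\Phi_q(t,x)=\mathbb E\,F\Big(x+\sum_{s>q}\alpha_s\chi_s(t)\cos\xi_s\Big).$$
This is $F$ averaged over the oscillations still to be added. Since $\sum_s\alpha_s\tau_s^{-3J}\le1$, its derivatives of order at most $3J$ in $t$ and of any fixed order in $x$ are bounded by $C$.

### B.2 Three Lemmas

**Lemma 5 (Initial factorization).** *Let $U\in C^{3J}(\mathbb R;\mathbb R^{N+1})$ have $C^{3J}$ norm at most $C$, with $U=0$ on $(-\infty,0]$ and $U=\mathbf 1$ on $[1,\infty)$. Then there are $C^J$ functions $\sigma$ and $W$ with the following properties.*

- *$\sigma$ is a probability density supported in $[0,L]$, and $\|\sigma^{(j)}\|_1\le CL^{-j}$ for $j\le J$.*
- *$W=0$ on $(-\infty,0]$, $W=\mathbf1$ on $[1-L,\infty)$, and $\|W\|_{C^J}\le C$.*
- *$\sigma*W-U$ is supported in $[\frac13,\frac23]$ and is at most $CL^J$ in norm.*

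*Proof.* Let $\ell=L/(J+2)$ and $\beta=\ell^{-1}1_{[0,\ell]}$. Suppose that $V\in C^M$ with $J+1\le M\le3J$, that $V=0$ on $(-\infty,0]$, and that $V=\mathbf1$ on $[b,\infty)$ for some $b\in[1-L,1]$. Put
$$V^-(t)=\ell\sum_{k\ge0}V'(t-k\ell),\qquad V^+(t)=\mathbf1-\ell\sum_{k\ge1}V'(t+k\ell).$$
Telescoping gives $\beta*V^\pm=V$. Also $V^-=0$ on $(-\infty,0]$ and $V^+=\mathbf1$ on $[b-\ell,\infty)$. Each sum has $O(1/\ell)$ nonzero terms, so $\|V^\pm\|_{C^{M-1}}\le C\|V\|_{C^M}$. By Poisson summation,
$$\|V^--V^+\|=\Big\|\ell\sum_{k\in\mathbb Z}V'(\cdot+k\ell)-\int V'\Big\|\le C\ell^{J}\|V\|_{C^M}.$$

Using a fixed smooth cutoff, form a convex combination $V_1$ that equals $V^-$ on $(-\infty,0.4]$ and $V^+$ on $[0.6,\infty)$. Then $\beta*V_1-V$ is supported in $[0.4,0.6+\ell]$ and obeys the last bound. Apply this step $J+2$ times, starting from $U$. Let $W$ be the final function and $\sigma=\beta^{*(J+2)}$. ∎

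For $c\in\mathbb R^n$ with $\sum|c_l|\le\frac12$, define the smooth function $\Theta(\theta,c)$ by
$$2\pi\theta=\Theta+\sum_{l=1}^n\frac{c_l}{l}\sin l\Theta .$$
Then $\cos\Theta(\theta,c)$ has period one in $\theta$.

**Lemma 6 (Prescribing an average).** *For $q\ge1$ there is an $(N+1)\times n$ matrix $M_q(t,x)$ such that, whenever $\chi_q(t)=1$ or $c=0$,*
$$\int_0^1\Phi_q\big(t,x+\alpha_q\chi_q(t)\cos\Theta(\theta,c)\big)\,d\theta=\Phi_{q-1}(t,x)+M_q(t,x)\operatorname{diag}(\alpha_q,\dots,\alpha_q^n)\,c .$$
*For $x\in[0,1]$, it has a right inverse $M_q^+(t,x)$ whose derivatives up to order $J$ are bounded by $C$.*

*Proof.* The case $c=0$ follows from the definition of $\Phi_{q-1}$. If $\chi_q(t)=1$, substitute $u=\Theta$, so that $2\pi\,d\theta=(1+\sum c_l\cos lu)\,du$. Jacobi's formula states that
$$\int_0^{2\pi}g(\cos u)\cos lu\,du=\frac1{(2l-1)!!}\int_0^{2\pi}g^{(l)}(\cos u)\sin^{2l}u\,du .$$
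The identity follows, with $l$th column
$$\frac1{2\pi(2l-1)!!}\int_0^{2\pi}\partial_x^l\Phi_q(t,x+\alpha_q\cos u)\sin^{2l}u\,du=\frac{F^{(l)}(x)}{2^l\,l!}+O(\alpha_1).$$
These columns have bounded derivatives. By (2), $M_qM_q^\top$ is uniformly positive definite for $x\in[0,1]$. Take $M_q^+=M_q^\top(M_qM_q^\top)^{-1}$. ∎

Fix a smooth $\varphi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,J-1$. For $\lambda\ge1$, write $\varphi_k(t)=\lambda^k\varphi(\lambda^kt)$. Taylor's formula gives
$$\|\varphi_k*g-g\|\le C\lambda^{-kJ}\|g^{(J)}\|.\tag{3}$$

**Lemma 7 (Filtering an oscillation).** *Let $Z(t,\theta)$ have period one and mean zero in $\theta$, with $|\partial_t^j\partial_\theta^kZ|\le C\lambda^j$ for $j+k\le J$. Put $g(t)=Z(t,\lambda^bt)$ with $b\in\{3,5\}$. Then $\|g^{(j)}\|\le C\lambda^{bj}$ for $j\le J$, and every compactly supported $\psi\in C^J$ satisfies*
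$$\|\psi*g\|\le C\lambda^{-bJ}\sum_{j=0}^J\lambda^{J-j}\|\psi^{(j)}\|_1.\tag{4}$$
*In particular, $\|\varphi_k*g\|\le C\lambda^{-J}$ for integers $1\le k<b$, and $\|\varphi_k*g-g\|\le C\lambda^{-J}$ for integers $k>b$.*

*Proof.* The first bound is the chain rule. Expand $Z=\sum_{k\ne0}Z_k(t)e^{2\pi ik\theta}$ and integrate by parts $J$ times in
$$\int\psi(t-u)Z_k(u)e^{2\pi ik\lambda^bu}\,du .$$
Summing over $k$ gives (4). The last two bounds follow from (4) and (3). ∎

### B.3 The Iteration

Let $e_0$ be the coordinate vector of the target. Put $f=L^Jf_0$, where $f_0$ is a fixed smooth probability density supported in $[\frac13,\frac23]$.

We construct scalar $C^J$ functions $G_q,\tilde G_q,\sigma_q,\tilde\sigma_q$ and a vector-valued $C^J$ function $W_q$. Write $U_q(t)=\Phi_q(t,G_q(t))$ and $\tilde U_q(t)=\Phi_q(t,\tilde G_q(t))$. The residuals are
$$R_q=\sigma_q*W_q+fe_0-U_q,\qquad\tilde R_q=\tilde\sigma_q*W_q-\tilde U_q .$$
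We maintain the following properties, together with their versions with tildes.

- **(I1)** $G_q=G_0$ outside $[\tau_{q+1},1-\tau_{q+1}]$, and $|G_q'-G_0'|\le(\tau_1+\dots+\tau_q)G_0'$.
- **(I2)** $\sigma_q$ is supported in $[0,L]$ and has the same integral and first moment as $\sigma_0$. Also $W_q=0$ on $(-\infty,0]$ and $W_q=\mathbf1$ on $[1-L,\infty)$.
- **(I3)** $\|\sigma_q\|_1\le\lambda_q$. For $1\le j\le J$, each of $\|G_q^{(j)}\|$, $\|W_q^{(j)}\|$ and $\|\sigma_q^{(j)}\|_1$ is at most $\lambda_q^{7j}$.
- **(I4)** $R_q$ is supported in $[\tau_{q+1},1-\tau_{q+1}]$, and $\|R_q\|\le\alpha_{q+1}^{2n}$.

By (I1), $G_q$ increases from $0$ to $1$.

For $q=0$, take $\tilde G_0=G_0$. Apply Lemma 5 to $U_0$ to obtain $\sigma_0=\tilde\sigma_0$ and $W_0$. Both residuals are supported in $[\frac13,\frac23]$ and are at most $CL^J\le C\tau_1^{20nJ}\le\alpha_1^{2n}$. So all four properties hold.

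Now suppose that they hold up to stage $q-1$. Write $\alpha=\alpha_q$ and $\lambda=\lambda_q$. Note that $\lambda_{q-1}=\tau_q^{-B^2}$ and $\lambda=\tau_q^{-B^3}$.

**Step 1: the shape of the oscillation.** Put
$$c(t)=\operatorname{diag}(\alpha^{-1},\dots,\alpha^{-n})\,M_q^+(t,G_{q-1}(t))\,\zeta_q(t)R_{q-1}(t).$$
By (I4), $\|c\|\le C\alpha^n$. By (I3) and the chain rule,
$$\alpha^{-n}\|R_{q-1}^{(J)}\|\le C\alpha^{-n}\lambda_{q-1}^{8J}=C\tau_q^{-8nJ-8B^2J}\le\lambda^J .$$
Apply the Landau–Kolmogorov inequality $\|g^{(j)}\|\le C\|g\|^{1-j/J}\|g^{(J)}\|^{j/J}$ to $\alpha^{-n}R_{q-1}$. The $j$th derivatives of $\zeta_q$ and of $M_q^+(t,G_{q-1}(t))$ are at most $C\lambda^j$. Hence $\|c^{(j)}\|\le C\lambda^j$ for $j\le J$.

Define
$$v(t,\theta)=\alpha\chi_q(t)\cos\Theta(\theta,c(t)),$$
$$Z(t,\theta)=\Phi_q\big(t,G_{q-1}(t)+v(t,\theta)\big)-U_{q-1}(t)-\zeta_q(t)R_{q-1}(t).$$
By Lemma 6, $Z$ has mean zero in $\theta$. It vanishes for $t\notin\operatorname{supp}\chi_q$. For $j+k\le J$ we have
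$$|\partial_t^j\partial_\theta^kv|\le C\alpha\lambda^j,\qquad|\partial_t^j\partial_\theta^kZ|\le C\lambda^j,\qquad|Z|\le C\alpha .$$
Define $\tilde c,\tilde v,\tilde Z$ in the same way from $\tilde G_{q-1}$ and $\tilde R_{q-1}$.

**Step 2: adding the oscillations.** We use a different frequency for each mechanism:
$$G_q(t)=G_{q-1}(t)+v(t,\lambda^3t),\qquad\tilde G_q(t)=\tilde G_{q-1}(t)+\tilde v(t,\lambda^5t).$$
With $g(t)=Z(t,\lambda^3t)$ and $\tilde g(t)=\tilde Z(t,\lambda^5t)$, we have exactly
$$U_q=U_{q-1}+\zeta_qR_{q-1}+g,\qquad\tilde U_q=\tilde U_{q-1}+\zeta_q\tilde R_{q-1}+\tilde g.\tag{5}$$
Moreover,
$$\|G_q-G_{q-1}\|_{C^r}+\|\tilde G_q-\tilde G_{q-1}\|_{C^r}\le C\alpha\lambda^{5r}=C\tau_q^{8J-5J/2}\le\tau_q^{5J}.\tag{6}$$
On $\operatorname{supp}\chi_q$ we have $G_0'\ge\tau_q^{4J}/C$. This proves (I1).

**Step 3: updating the factors.** Let $h=2\tau_{q+1}$ for odd $q$ and $h=L-2\tau_{q+1}$ for even $q$. Put
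$$K=(\varphi_4-\varphi_2)(\cdot-h),\qquad\tilde K=(\varphi_6-\varphi_4)(\cdot-h),\qquad w=(g+\tilde g)(\cdot+h),$$
and set
$$\sigma_q=\sigma_{q-1}+K,\qquad\tilde\sigma_q=\tilde\sigma_{q-1}+\tilde K,\qquad W_q=W_{q-1}+w .$$
For either parity of $q$, the choice of $h$ gives
$$\operatorname{supp}K\cup\operatorname{supp}\tilde K\subset[\tau_{q+1},L-\tau_{q+1}],\qquad\operatorname{supp}w\subset[\tau_{q+1},1-L-\tau_{q+1}].\tag{7}$$
Both $K$ and $\tilde K$ have zero integral and zero first moment, so (I2) holds. Every increment in Steps 2 and 3 has $j$th derivative at most $C\lambda^{6j}$ in the norm used in (I3). Hence (I3) holds.

**Step 4: the new residuals.** By (5),
$$R_q=(1-\zeta_q)R_{q-1}+E_q,\qquad E_q=\sigma_{q-1}*w+K*W_{q-1}+(K*w-g),$$
and likewise with tildes. Each term of $E_q$ and of $\tilde E_q$ is at most $C\lambda^{-J}$, for the following reasons.

- For the first term, use (4) and the bound $\|\sigma_{q-1}^{(j)}\|_1\le\lambda^{j+1}$.
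- For the second, use (3) and the bound $\|W_{q-1}^{(J)}\|\le\lambda^J$.
- For the third, the shifts by $h$ cancel. By Lemma 7, up to errors of at most $C\lambda^{-J}$, convolving $g+\tilde g$ with $\varphi_2$, $\varphi_4$ and $\varphi_6$ gives $0$, $g$ and $g+\tilde g$ respectively.

By (7) and (I2), all three terms are supported in $[\tau_{q+1},1-\tau_{q+1}]$. For the second term this uses $\int K=0$.

Since $\zeta_1=1$ on the support of $R_0$, we have $R_1=E_1$. For $q\ge2$, the product $(1-\zeta_q)(1-\zeta_{q-1})$ vanishes on $[\tau_{q-1},1-\tau_{q-1}]$, which contains the support of $R_{q-2}$. Hence $R_q=E_q+(1-\zeta_q)E_{q-1}$. In both cases,
$$\|R_q\|\le C\lambda_{q-1}^{-J}=C\tau_{q+1}^{20nJ}\le\alpha_{q+1}^{2n}.$$
The same holds for $\tilde R_q$. This proves (I4) and completes the induction.

### B.4 Proof of Theorem 2

By (6), $G_q\to G$ and $\tilde G_q\to\tilde G$ in $C^r(\mathbb R)$. By (I1), both limits are distribution functions with support $[0,1]$ and positive derivative on $(0,1)$. Let $m$ and $\tilde m$ be their inverses on $[0,1]$. They are within $\eta$ of $m_0$ if $G_0$ is close enough to $m_0^{-1}$ and $\tau_1$ is small.

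We have $U_q\to F\circ G$ and $\tilde U_q\to F\circ\tilde G$ uniformly. Since $\|W_q-W_{q-1}\|\le C\alpha_q$, the functions $W_q$ also converge uniformly, to a limit with components $W^{i}$.

Write a hat for the Laplace transform at a fixed $s>0$. The increments of $\sigma_q$ and $\tilde\sigma_q$ have integral zero, bounded $L^1$ norm and supports of length at most $2\lambda_q^{-2}$. Their transforms are therefore $O(\lambda_q^{-2})$. So the transforms of $\sigma_q$ and $\tilde\sigma_q$ converge, say to $a(s)$ and $\tilde a(s)$. Since the residuals tend to zero,
$$\widehat{F_i\circ G}(s)=a(s)\widehat{W^i}(s),\qquad\widehat{F_i\circ\tilde G}(s)=\tilde a(s)\widehat{W^i}(s),\qquad i=1,\dots,N .$$
The functions $F_i\circ G$ and $F_i\circ\tilde G$ are the distribution functions of $\mu_i$ and $\tilde\mu_i$. Cross-multiplication and uniqueness of the Laplace transform give (1).

It remains to compare the means. By (I2), $\sigma_q-\tilde\sigma_q=\Psi''$ for a compactly supported $\Psi$. Thus $(\sigma_q-\tilde\sigma_q)*W_q=(\Psi*W_q')'$ has integral zero. Integrating $R_q-\tilde R_q$ and letting $q\to\infty$ gives
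$$\int_0^1(F\circ G-F\circ\tilde G)\,dt=L^Je_0 .$$
Since $\int m\,dP_i=\int_0^1(1-F_i\circ G)\,dt$, the two mechanisms have the same mean in every trial, while
$$\tilde\theta_0-\theta_0=L^J>0 .$$

Proposition 1 now supplies noise laws with $Q_i=\tilde Q_i$ for $i=1,\dots,N$. Their distribution functions are shifts of $F_1\circ\tilde G$ and $F_1\circ G$, so they have the stated support and smoothness. ∎

### B.5 Proof of Corollary 3

Apply the construction with $F_i(y)=y^i$ for $i=1,\dots,N$ and $F_0(y)=y^{N+1}$. Then $G\ne\tilde G$. Equation (1) says that
$$d(G^i)*d\tilde G=d(\tilde G^i)*dG,\qquad i=1,\dots,N .$$
The distribution function of each order statistic is a fixed linear combination of $G,\dots,G^N$. Taking $X^*\sim\tilde G$ and $\tilde X^*\sim G$ therefore matches the law of every order statistic of the bids. Dividing the Laplace transforms of the two highest gives $K(G,\cdot)=K(\tilde G,\cdot)$. ∎

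## Appendix C. Proof of the Result in Section 5

We use Titchmarsh's theorem [20] in the following form. Let $\beta,\gamma$ be locally finite signed measures on $[0,\infty)$ with $0\in\operatorname{supp}\gamma$. If $\beta*\gamma=0$ on $[0,T)$, then $\beta=0$ on $[0,T)$.

For part 1 of Theorem 4, it suffices to use the first $k+1$ trials. Let $\mathcal V$ be the span of their densities, with any fixed norm. Assumption 4 implies that $p_1>0$.

Consider $m\in\mathcal M_k$ with minimum zero, and put $A_t=\{m\le t\}$. For $\phi\in\mathcal V$, let $\mu_\phi$ be the image of $\phi(y)\,dy$ under $m$, and let $T_\phi(t)=\int_{A_t}\phi$. We omit the subscript when $\phi=p_1$. Define
$$e(\phi)=\frac{\int_{A_0}\phi}{\int_{A_0}p_1}\ \text{ for a flat minimum},\qquad e(\phi)=\frac{\phi(y_0)}{p_1(y_0)}\ \text{ for an isolated minimum}.$$

### C.1 Two Lemmas

**Lemma 8.** *Let $E\subset[0,1]$ have at most $k$ boundary points in $(0,1)$. There is a unit vector $\phi_E\in\mathcal V$ that is negative almost everywhere on $E$ and positive almost everywhere off $E$. Consequently, every Borel set $E'$ satisfies*
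$$\int_{E'}\phi_E\ge\int_E\phi_E,\tag{8}$$
*with equality only if $E'=E$ up to a null set.*

*Proof.* Ignoring null sets, $1_E$ changes value at $j\le k$ interior points. Choose a nonzero combination of $p_1,\dots,p_{j+1}$ that vanishes at these points. By Assumption 4, these zeros are simple and there are no others. Choose its sign and norm as required. ∎

For an isolated minimum, let $\phi^*$ be the nonnegative unit vector that vanishes at $y_0$ and lies in the span of $p_1,p_2$ if $y_0$ is an endpoint, or of $p_1,p_2,p_3$ otherwise. The second case can occur only when $k\ge2$. By Assumption 4, $\phi^*$ exists, is unique and has no other zero. Its zero has order exactly one in the first case and exactly two in the second.

**Lemma 9.** *There are $\eta>0$ and finite signed measures $\kappa_\phi$ on $[0,\eta)$, linear in $\phi$ and without an atom at zero, such that*
$$\mu_\phi=e(\phi)\mu+\kappa_\phi*\mu\quad\text{on }[0,\eta).\tag{9}$$
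*For an isolated minimum, $\mu$ has a density on $[0,\eta)$, each $\kappa_\phi$ has a continuous density, and $\kappa_{\phi^*}(0)>0$.*

*Proof.* After subtracting $e(\phi)p_1$, we may assume that $e(\phi)=0$.

For a flat minimum, choose $\eta$ with $\mu((0,\eta))<\mu(\{0\})$. The Neumann series gives a convolution inverse of $\mu$ on $[0,\eta)$. Take $\kappa_\phi=\mu_\phi*\mu^{-1}$. It has no atom at zero because $\mu_\phi$ has none.

For an isolated minimum at an endpoint, $\mu$ and $\mu_\phi$ have smooth densities $u$ and $u_\phi$ on some $[0,\eta]$. They satisfy
$$u(0)>0,\qquad u_\phi(0)=0,\qquad u_{\phi^*}'(0)>0.\tag{10}$$
The Volterra equation $u(0)\kappa_\phi+u'*\kappa_\phi=u_\phi'$ has a unique continuous solution. Integrating it gives (9), and $\kappa_\phi(0)=u_\phi'(0)/u(0)$.

For an interior minimum, choose a smooth local coordinate $z$ with $m=z^2$. A smooth even function of $z$ is a smooth function of $z^2$ [21]. So the densities are $t^{-1/2}u(t)$ and $t^{-1/2}u_\phi(t)$, with $u,u_\phi$ smooth and satisfying (10). Convolution with $t^{-1/2}$ turns the second density into
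$$\int_0^1u_\phi(ts)\,[s(1-s)]^{-1/2}\,ds,$$
and acts on the first in the same way. The two resulting functions are smooth and again satisfy (10). Solve for $\kappa_\phi$ as before, and cancel $t^{-1/2}$ by Titchmarsh's theorem. ∎

### C.2 Proof of Theorem 4

Suppose that two mechanisms with $m,\tilde m\in\mathcal M_k$ give the same treated distributions. Relation (1) is unchanged when a constant is added to either function, so we normalize both minima to zero. By linearity,
$$\mu_\phi*\tilde\mu=\tilde\mu_\phi*\mu\qquad(\phi\in\mathcal V).\tag{11}$$

**Step 1: the minima agree.** Insert (9) for both mechanisms into (11), with a common $\eta$, and cancel $\mu*\tilde\mu$. This gives $e=\tilde e$ and $\kappa_\phi=\tilde\kappa_\phi$ on $[0,\eta)$. If $m$ has an isolated minimum at $y_0$, then $\tilde e(\phi^*)=0$. Since $\phi^*$ is positive away from $y_0$, the minimum of $\tilde m$ is also isolated at $y_0$. So either both minima are flat, or both are isolated at the same point.

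**Step 2: comparison near an isolated minimum.** As $t\downarrow0$, every limit point of $\phi_{A_t}$ is nonnegative, vanishes at $y_0$ and lies in the span that defines $\phi^*$. Hence $\phi_{A_t}\to\phi^*$. By Lemma 9, there is $t_0\in(0,\eta)$ such that $\kappa_{\phi_{A_t}}>0$ on $[0,t_0]$ whenever $0<t\le t_0$.

Fix $\gamma\in(0,t_0)$. The continuous function $\tilde T(t-\gamma)-T(t)$ is negative on $(0,\gamma]$. Suppose that it has a first zero $t\in(\gamma,t_0]$. For $\phi=\phi_{A_t}$, (8) and (9) give
$$0\le\tilde T_\phi(t-\gamma)-T_\phi(t)=\int_0^t\kappa_\phi(u)\big[\tilde T(t-u-\gamma)-T(t-u)\big]\,du<0,$$
a contradiction. Letting $\gamma\downarrow0$ gives $\tilde T\le T$ on $[0,t_0]$. By symmetry, $\tilde T=T$ there, after decreasing $t_0$ if necessary. For flat minima, put $t_0=0$.

**Step 3: a uniform bound.** We claim that, for some $b>0$,
$$e(\phi_{A_t})\le-b\quad\text{and}\quad e(\phi_{\tilde A_t})\le-b\qquad(t\ge t_0).\tag{12}$$
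Since $e=\tilde e$, it suffices to treat $A_t$.

In the flat case, $\int_{A_0}\phi_{A_t}=-\int_{A_0}|\phi_{A_t}|$, and $\int_{A_0}|\phi|$ is a norm on $\mathcal V$. This gives (12).

In the isolated case, the sets $A_t$ contain a fixed neighborhood of $y_0$, on which $\phi_{A_t}<0$. Suppose that $\phi_{A_t}(y_0)\to0$ along a sequence. Pass to a subsequence along which the number $j$ of zeros is constant and both the functions and their zeros converge. The limit is a nonzero combination of $p_1,\dots,p_{j+1}$. By Rolle's theorem, it has $j$ zeros away from $y_0$, counted with multiplicity. It also vanishes at $y_0$, which contradicts Assumption 4.

**Step 4: propagation.** Put $\Delta_\phi=\tilde T_\phi-T_\phi$ and $\Delta=\tilde T-T$. From (11),
$$\Delta_\phi*\mu=\Delta*\mu_\phi.\tag{13}$$
Let $t^*\ge t_0$ be the supremum of those $t$ for which $\Delta=0$ on $(-\infty,t)$, and suppose that it is finite.

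On $(-\infty,t^*+\eta)$, the right side of (13) involves $\mu_\phi$ only on $[0,\eta)$. So (9), Titchmarsh's theorem and right continuity give
$$\Delta_\phi=e(\phi)\Delta+\kappa_\phi*\Delta\quad\text{on }(-\infty,t^*+\eta).$$
By (8), $\Delta_\phi(t)\ge0$ for $\phi=\phi_{A_t}$ and $\Delta_\phi(t)\le0$ for $\phi=\phi_{\tilde A_t}$. Together with (12), these inequalities bound $\Delta(t)$ from above and from below. For $0<\gamma<\eta$ we obtain
$$\sup_{[t^*,t^*+\gamma]}|\Delta|\le\frac1b\,\sup_{\|\phi\|=1}|\kappa_\phi|([0,\gamma])\,\sup_{[t^*,t^*+\gamma]}|\Delta| .$$
The space $\mathcal V$ is finite-dimensional and no $\kappa_\phi$ has an atom at zero, so the coefficient on the right is less than one for small $\gamma$. Then $\Delta=0$ on $[t^*,t^*+\gamma]$, contrary to the definition of $t^*$.

Thus $\Delta\equiv0$, and (13) gives $\Delta_\phi\equiv0$ for all $\phi$. Equality in (8) shows that $A_t=\tilde A_t$ up to a null set for every $t$. Hence the normalized functions agree almost everywhere. By Proposition 1, the original functions have equal means under $P_1$, so they also agree, and $\nu=\tilde\nu$. This proves part 1.

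For part 2, the Hobby–Rice theorem [22] states that any $N$ integrable functions on $[0,1]$ are orthogonal to some $\pm1$-valued step function with at most $N$ sign changes. It therefore gives a set $E$ with at most $N\le k$ interior boundary points and $P_i(E)=\frac12$ for $i=1,\dots,N$. The functions $1_E$ and $1-1_E$ belong to $\mathcal M_k$ and differ everywhere. With any common noise law, they give the same $Q_1,\dots,Q_N$. ∎
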